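# Tight Complexity Bounds under Gap-ETH for Penalized Programs with Multivariate Second Order Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meskarian, Fliege and Xu treat multivariate second order dominance constraints by an exact penalty, whose evaluation requires a global maximization over scalarization weights. We study the total cost of the penalized problem. Consider $m$ criteria and an objective with values in $[0,1]$, $N$ scenarios, a fixed Slater margin, a penalty parameter $\rho\ge2$ and an accuracy $\epsilon$. We show that the grid of weights with denominator of order $\epsilon^{-2}\min\{m,\log N,\log\rho\}$ suffices. Our main result is a converse. Under the randomized Gap Exponential Time Hypothesis, every algorithm needs time at least a fixed positive power of the grid size, even for one decision variable. This holds when $m$ is large, $\epsilon$ is small, $N$ exceeds a fixed power of $\epsilon^{-1}\log m$, and the grid size exceeds a fixed power of $mN$. For linear problems with $N=m$ and small fixed $\epsilon$, the optimal time under this hypothesis is therefore $m^{\Theta(\epsilon^{-2}\log\rho)}$ for fixed $\rho$, and $m^{\Theta(\epsilon^{-2}\log m)}$ for the constrained problem.

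**AMS Classification:** 90C15, 90C60 and 68Q17

**Keywords:** multivariate stochastic dominance, exact penalty, cut generation, approximation scheme, Gap-ETH

## 1 Introduction

A stochastic dominance constraint requires the outcome of a decision to be preferable to a random benchmark. Dentcheva and Ruszczyński introduced such constraints for scalar outcomes [6]. They later treated vectors of $m$ criteria by requiring second order dominance for every nonnegative weighting of the criteria [7].

The numerical difficulty lies in the weights. Homem-de-Mello and Mehrotra [13] showed that finitely many weights suffice for $N$ scenarios. These come from the vertices of certain polyhedra, and there are $(N+m)^{O(m)}$ of them. Küçükyavuz and Noyan [16] search for a violated weight by mixed-integer programming, and Dentcheva and Wolfhagen [8] developed primal and dual methods. Armbruster and Luedtke [2] obtained a compact linear program by passing to a stronger order.

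Meskarian, Fliege and Xu [20], extending Sun et al. [22], penalize the largest violation of the constraint. They prove that the penalty is exact under a Slater condition, and they solve the penalized problem by level function and cutting plane methods. Their iteration bound [20, Theorem 3.1] does not involve $m$ or $N$. However, each iteration maximizes a difference of convex (DC) functions over the weights. We ask how far the total cost can be reduced, and how it depends on the penalty parameter.

Let $S_k$ be the set of weights with denominator $k$, where $k$ is of order $\epsilon^{-2}\min\{m,\log N,\log\rho\}$. Our contributions are the following.

- For normalized convex problems with a fixed Slater margin, restricting the weights to $S_k$ changes the optimal value by $O(\epsilon)$ (Theorem 3.1).
- Suppose that $m$ is large, $\epsilon$ is small and $N\ge(\epsilon^{-1}\log m)^C$. Then no set of $|S_k|^c$ weights chosen before seeing the data has this property (Theorem 4.1). Here $c,C>0$ are constants, and no complexity hypothesis is used.
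- Suppose also that $|S_k|\ge(mN)^C$ and that the randomized Gap Exponential Time Hypothesis (Gap-ETH) holds. Then no algorithm approximates the optimal value within $\epsilon$ in time $|S_k|^c$ (Theorem 4.2). This holds along every efficiently computable sequence of parameters along which $\log|S_k|$ grows without large jumps. The exponent is thus determined, up to a constant factor, in $m$, $N$, $\rho$ and $\epsilon$ simultaneously.

The upper bound uses Maurey's sampling argument, as in Lipton et al. [17], Barman [3] and Cheng et al. [5]. The only additional observation is that $\rho$ enters logarithmically.

The closest lower bounds known to us concern other problems. Froese et al. [11] showed that enumeration is essentially optimal for exact zonotope containment, which is closely related to the DC subproblem, under the weaker Exponential Time Hypothesis (ETH). Goel et al. [12] proved a bound of $2^{\Omega(\epsilon^{-2})}$ for training a ReLU under Gap-ETH. Aaronson et al. [1] and Braverman et al. [4] proved quasi-polynomial bounds for games by birthday repetition. In [1] the lower and upper exponents are proportional to $\epsilon^{-1}$ and $\epsilon^{-2}$, respectively.

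Our reduction also samples many clauses at once. It reaches $\epsilon^{-2}$ through a Kashin-type embedding of a cube, which is a variant of known facts on random sign polytopes [18]. For high accuracy it encodes labels by points in convex position in separate coordinate planes, a device used for instance in [15].

Section 2 states the problem and Section 3 gives the solution method. Section 4 contains the lower bounds and examples, and Section 5 concludes. A parameter calculation is deferred to the Appendix.

## 2 Problem formulation

We write $a_+=\max\{a,0\}$, $\mathbf 1$ for the vector of ones, and $\log$ for the logarithm to base 2. The random vector $\xi$ takes values $\xi^1,\dots,\xi^N$ with probabilities $p_i>0$. Throughout, $m,N\ge2$ and
$$S=\{\nu\in\mathbb R^m_+:\nu^T\mathbf 1=1\}.$$

**Definition 2.1** *For random vectors $U,Y$ in $\mathbb R^m$ and a nonempty set $W\subseteq S$, let*
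$$\theta_W(U,Y):=\sup_{\nu\in W,\ \tau\in\mathbb R}\Big\{\mathbb E[(\tau-\nu^TU)_+]-\mathbb E[(\tau-\nu^TY)_+]\Big\},\qquad \theta:=\theta_S .$$
*We say that $U$ dominates $Y$ in positive linear second order, written $U\succeq Y$, if $\theta(U,Y)=0$.*

The function $\theta_W$ is nonnegative, and it is convex and nonincreasing in $U$.

For fixed $\nu$, only the thresholds $\tau=\nu^TY(\xi^j)$ matter. Indeed, the expression in braces is nondecreasing to the left of these points, convex between consecutive ones, and nonincreasing to their right. Hence $\theta$ is the penalty term in [20, (2.23)], and also the optimal value of the DC subproblem in [20, Remark 1].

Write $F(x)=\mathbb E[f(x,\xi)]$ for the objective and $G(x)=G(x,\xi)$ for the outcome. We consider
$$v_\rho(W):=\min_{x\in X}\ F(x)+\rho\,\theta_W(G(x),Y),\qquad v_\rho:=v_\rho(S),\tag{2.1}$$
where $2\le\rho\le\infty$. With the convention $\infty\cdot0=0$, the case $\rho=\infty$ is the dominance constrained problem.

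**Assumption 2.1** *The set $X$ is convex and compact, and $F:X\to[0,1]$ is convex and continuous. The components of $G(\cdot,\xi^i)$ are concave and continuous, and $G$ and $Y$ take values in $[0,1]^m$. A point $\bar x\in X$ and a margin $\gamma>0$ with $G(\bar x)-\gamma\mathbf 1\succeq Y$ are given.*

Such a pair $(\bar x,\gamma)$ exists exactly when the reformulation [20, (2.13)] satisfies the Slater condition. This is because lowering $G$ by $\gamma\mathbf 1$ raises each constraint function there by an amount between $\gamma\min_ip_i$ and $\gamma$.

We call an instance *linear* if $X$ is a polytope given by inequalities, $F$ and $G$ are affine in $x$, and all data are rational.

For $0<\epsilon\le1$, define
$$L:=\min\{m,\lceil\log N\rceil,\lceil\log\rho\rceil\},\qquad k:=\lceil 3L/\epsilon^2\rceil,\tag{2.2}$$
$$S_k:=\{\nu\in S:k\nu\in\mathbb Z^m\},\qquad \Phi:=\log|S_k|=\log\binom{m+k-1}{k}.\tag{2.3}$$
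Thus $\Phi$ has order $k\log(2m/k)$ if $k\le m$, and order $m\log(2k/m)$ otherwise.

## 3 Solution method

Approximating $\rho\theta$ directly by sampling leads to a denominator of order $\rho^2/\epsilon^2$. A small shift of the outcome reduces the dependence on $\rho$ to a logarithm.

**Lemma 3.1** *Let $U$ and $Y$ be functions of $\xi$ with values in $[0,1]^m$. Then*
$$\theta(U+\epsilon\mathbf 1,Y)\le\theta_{S_k}(U,Y)+\epsilon/\rho .$$

**Proof.** Fix $\nu\in S$ and $\tau\in\mathbb R$. For $\nu'\in S_k$, put $D_1=(\nu'-\nu)^TU$ and $D_2=(\nu-\nu')^TY$. Then
$$(\tau-\epsilon-\nu^TU)_+\le(\tau-\tfrac\epsilon2-\nu'^TU)_++(D_1-\tfrac\epsilon2)_+,$$
$$(\tau-\tfrac\epsilon2-\nu'^TY)_+\le(\tau-\nu^TY)_++(D_2-\tfrac\epsilon2)_+ .$$
It therefore suffices to find $\nu'$ such that
$$\mathbb E[(D_1-\tfrac\epsilon2)_+]+\mathbb E[(D_2-\tfrac\epsilon2)_+]\le\epsilon/\rho.\tag{3.1}$$

If $L=m$, round $\nu$ to a point $\nu'\in S_k$ with $\|\nu-\nu'\|_\infty\le1/k$. Then $|D_1|,|D_2|\le m/(2k)\le\epsilon/2$, so the left side of (3.1) is zero.

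Otherwise, let $\nu'$ be the average of $k$ independent coordinate vectors drawn with probabilities $\nu$. In each scenario, Hoeffding's inequality shows that each of $D_1,D_2$ exceeds $s>0$ with probability at most $e^{-2ks^2}$.

If $L=\lceil\log N\rceil$, then $2Ne^{-k\epsilon^2/2}<1$, so some $\nu'$ makes the left side of (3.1) zero. If $L=\lceil\log\rho\rceil$, the average of the left side over $\nu'$ is at most
$$2\int_{\epsilon/2}^\infty e^{-2ks^2}\,ds\le\frac{e^{-k\epsilon^2/2}}{k\epsilon}\le\frac\epsilon\rho .\qquad∎$$

**Algorithm 3.1** *(Grid method)*

*Step 1. Find an optimal solution $x_k$ of (2.1) with $W=S_k$.*

*Step 2. Return $\hat x=(1-\lambda)x_k+\lambda\bar x$, where $\lambda=\epsilon/(\epsilon+\gamma)$.*

**Theorem 3.1** *Under Assumption 2.1,*
$$v_\rho(S_k)\le v_\rho\le F(\hat x)+\rho\,\theta(G(\hat x),Y)\le v_\rho(S_k)+(1+1/\gamma)\epsilon .$$
*For linear instances with a fixed margin $\gamma$, the value $v_\rho$ can be computed within $\epsilon$ in time $2^{O(\Phi)}$ times a polynomial in the input length.*

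**Proof.** The first two inequalities are immediate. Since $(1-\lambda)\epsilon=\lambda\gamma$, concavity gives
$$G(\hat x)\ge(1-\lambda)(G(x_k)+\epsilon\mathbf 1)+\lambda(G(\bar x)-\gamma\mathbf 1).$$
Monotonicity and convexity of $\theta$, together with Lemma 3.1, yield
$$\theta(G(\hat x),Y)\le\theta_{S_k}(G(x_k),Y)+\epsilon/\rho .$$
Also $F(\hat x)\le F(x_k)+\lambda$ and $\lambda\le\epsilon/\gamma$. This proves the third inequality.

For a linear instance, introduce a shortfall variable for each weight, threshold and scenario. Step 1 becomes a linear program with $O(|S_k|N^2)$ additional variables and constraints. Dividing $\epsilon$ by $1+1/\gamma$ multiplies $k$ by at most a constant. It does the same to $\Phi$, because $|S_{k+k'}|\le|S_k||S_{k'}|$. ∎

For nonlinear instances, the methods of [20] can be used in Step 1, with the DC subproblem replaced by enumeration of $S_k$.

## 4 Lower bounds

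Let $g$ and $y$ be rational random vectors in $[0,1]^m$ on $N$ equally likely scenarios. Their *shift instance* is
$$X=[0,1],\qquad F(x)=x,\qquad G(x)=(g+2x\mathbf 1)/3,\qquad Y=y/3.\tag{4.1}$$
It is linear and satisfies Assumption 2.1 with $\bar x=1$ and $\gamma=1/3$. Every entry of $G(1)$ exceeds every entry of $Y$, so the strong sufficient conditions [20, (2.20)–(2.21)] hold as well.

We write $\nu^Tg\succeq_{(1)}\nu^Ty$ for first order dominance. Here it means that $\nu^Tg\ge\nu^Ty$ after a permutation of the scenarios of $y$. It implies $\theta_{\{\nu\}}(g,y)=0$.

A *$\Delta$-formula* is a conjunction of clauses of three literals, not necessarily distinct, in which every variable occurs in at least one and at most $\Delta$ clauses. It is *$\delta$-unsatisfiable* if every assignment falsifies at least a fraction $\delta$ of the clauses.

### 4.1 Construction of the instances

The first lemma will let a weight vector store many real numbers.

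**Lemma 4.1** *There is an absolute integer $C_0$ with the following property. Let $h_1,\dots,h_{C_0b}$ be independent and uniform in $\{\pm1\}^b$. With probability at least $0.99$, for every $\ell\ge1$ the convex hull of the points*
$$(\sigma_1h_j,\dots,\sigma_{2\ell}h_j)\in\mathbb R^{2\ell b},\qquad 1\le j\le C_0b,\quad\sigma\in\{\pm1\}^{2\ell},\tag{4.2}$$
*contains the cube $\{z:\|z\|_\infty\le1/(32\sqrt b)\}$.*

**Proof.** Let $w$ be a unit vector and $h$ a uniform sign vector. Then $\mathbb E[(h^Tw)^2]=1$ and $\mathbb E[(h^Tw)^4]\le3$. The Paley–Zygmund inequality and symmetry give $P(h^Tw\ge1/2)\ge3/32$.

Halfspaces in $\mathbb R^b$ have VC dimension $b+1$. By the Vapnik–Chervonenkis inequality [23], if $C_0$ is large, then with probability at least $0.99$ the sample frequency of every halfspace is within $1/32$ of its probability. On this event,
$$\frac1{C_0b}\sum_j|h_j^Tw|\ge\frac{\|w\|_2}{32}\ge\frac{\|w\|_1}{32\sqrt b}\qquad\text{for all }w\in\mathbb R^b .$$
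The support function of the points (4.2) at $(w^1,\dots,w^{2\ell})$ is $\max_j\sum_i|h_j^Tw^i|$. Averaging over $j$ shows that it is at least $\sum_i\|w^i\|_1/(32\sqrt b)$. This is the support function of the cube. ∎

The second lemma will let the benchmark turn these numbers into discrete labels. Let $R\ge4$ be an integer. For a *label* $a\in\{0,\dots,R-1\}$ and $z\in\mathbb R^2$, put
$$\pi(a)=\Big(\frac aR,\frac{a^2}{R^2}\Big),\qquad q_a(z)=\frac{2a}Rz_1-z_2-\frac{a^2}{R^2}.$$
Let $\mathcal Q$ consist of the zero function, the functions $q_a$, and the functions $(q_a+q_{a'}+R^{-2})/2$ with $a\ne a'$. Then $|\mathcal Q|\le R^3$, and every $q\in\mathcal Q$ satisfies
$$|q(z)|\le3\|z\|_\infty+1.\tag{4.3}$$
Set $Q(z)=\max_{q\in\mathcal Q}q(z)\ge0$.

**Lemma 4.2** *(i) For every label $a$, $q_a(\pi(a))=Q(\pi(a))=0$.*

*(ii) For $z\in\mathbb R^2$, let $\hat a(z)$ be the least label maximizing $q_a(z)$. Then $q_a(z)\le Q(z)$ for all $a$, and $q_a(z)\le Q(z)-1/(2R^2)$ for $a\ne\hat a(z)$.*

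**Proof.** Part (i) follows from $q_{a'}(\pi(a))=-(a-a')^2/R^2$. In part (ii), the first claim holds because $q_a\in\mathcal Q$. For $a\ne\hat a(z)$,
$$q_a(z)\le\tfrac12\big(q_a(z)+q_{\hat a(z)}(z)\big)\le Q(z)-\tfrac1{2R^2}.\qquad∎$$

**Proposition 4.1** *Fix a rational $\delta\in(0,1/4]$ and an integer $\Delta\ge1$. There are positive integers $t_0,K_0,C_1,C_2$, depending only on $\delta$ and $\Delta$, with the following property. Let $r\ge2$, $t\ge t_0$ and $\ell,b\ge1$ be integers, put $n_*=K_0t\ell br$, and suppose that*
$$m\ge C_1tb\,4^\ell,\qquad N\ge n_*2^{14rt}.\tag{4.4}$$
*Fix vectors $h_j$ satisfying the conclusion of Lemma 4.1. Then there are a map $\mathbf a:S\to\{0,1\}^{n_*}$ and a randomized procedure running in time $(mN)^{O(1)}$. From any $\Delta$-formula $\varphi$ on the first $n$ of $n_*$ variables, where $n\ge n_*/2$, the procedure builds a shift instance such that, with probability at least $0.99$:*

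*(i) $\nu^Tg\succeq_{(1)}\nu^Ty$ for every $\nu$ such that $\mathbf a(\nu)$ falsifies at least a fraction $\delta$ of the clauses;*

*(ii) if $\varphi$ is satisfiable, then for every $\rho$,*
$$v_\rho\ge\min\{1,\rho2^{-13rt}\}\,2^{-C_2r}b^{-1/2}.\tag{4.5}$$

**Proof.** Put
$$t_0=\lceil12/\delta\rceil,\quad K_0=\lceil144\Delta/\delta\rceil,\quad C_1=C_0K_0,\quad K=K_0t,\quad R=2^r,\quad Z=32K\lceil\sqrt b\rceil .$$

*Step 1: the criteria.* Split the $n_*$ variables into $K\ell b$ *groups* of $r$ variables, and identify the assignments of a group with the $R$ labels. Split the groups into $K$ *colours* of $\ell b$ groups each. The formula has at least $n_*/6$ clauses, and a colour contains $n_*/K$ variables. Hence each colour meets at most a fraction $6\Delta/K$ of the clauses.

Introduce one criterion for each pair consisting of a colour and an index $(j,\sigma)$ from (4.2). This gives $C_1tb4^\ell$ criteria. Duplicate one of them until there are $m$.

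We define a linear map $\nu\mapsto z(\nu)$, with one component $z_u(\nu)\in\mathbb R^2$ for each group $u$, by its values at the vertices of $S$. At the vertex of a given criterion, the $2\ell b$ coordinates of its colour equal $Z$ times its point (4.2). All other coordinates are zero.

Give every colour total weight $1/K$ and apply Lemma 4.1 within each colour. This shows that
$$z(S)\supseteq[-1,1]^{2K\ell b}.\tag{4.6}$$
Let $\mathbf a(\nu)$ assign the label $\hat a(z_u(\nu))$ to group $u$. This map does not depend on $\varphi$.

*Step 2: random tests.* A *test* consists of a uniformly random clause and three independent uniform labels, one for the group of each literal. It is *valid* if some literal is true under its own label. It *agrees* with an assignment if all three labels are those of the assignment.

A sequence of $t$ independent tests is *admissible* if all its tests are valid and no colour meets the clauses of two different tests. Put
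$$p_*=R^{-3t}(1-\delta/8)^t,\qquad\zeta=\frac{\delta}{2R^3},\qquad\beta=\frac{\delta\zeta}8 .$$

Consider first a satisfying assignment. A new clause shares a colour with the preceding ones with probability at most $3t\cdot6\Delta/K\le\delta/8$. Every agreeing test is valid. Therefore
$$P(\text{the sequence is admissible and all tests agree})\ge p_*.\tag{4.7}$$

Now consider an assignment falsifying at least a fraction $\delta$ of the clauses. Let $V$ be the number of tests that disagree with it. A single test is valid and agrees with probability at most $(1-\delta)R^{-3}$. Applying Markov's inequality to $\zeta^V$ on the event that all tests are valid gives
$$
\begin{aligned}
P(\text{admissible and }V\le\beta t)&\le\zeta^{-\beta t}\big((1-\delta)R^{-3}+\zeta\big)^t\\
&\le e^{\delta t/8}R^{-3t}(1-\delta/2)^t\le p_*e^{-\delta t/4}\le p_*/20 .
\end{aligned}\tag{4.8}
$$
Here we used $\ln(1/\zeta)\le1/\zeta$ and $1-\delta/2\le(1-\delta/8)e^{-3\delta/8}$.

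Set $H=40n_*$ and draw $T=\lceil8H/p_*\rceil$ independent sequences. Keep the admissible ones, counted with multiplicity. With probability at least $0.99$, both of the following hold.

(a) For every assignment falsifying at least a fraction $\delta$ of the clauses, at most $H$ kept sequences have $V\le\beta t$.

(b) If $\varphi$ is satisfiable, at least $4H$ kept sequences agree in all tests with one fixed satisfying assignment.

Indeed, the expected count is at most $H/2$ in (a), by (4.8), and at least $8H$ in (b), by (4.7). Chernoff's inequalities bound the total failure probability by $2^{n_*}e^{-H/6}+e^{-H}<0.01$. We assume (a) and (b) from now on.

*Step 3: the scenarios.* A kept sequence $\omega$ specifies $3t$ groups $u_e$ and labels $a_e$. Put $w=\beta t/(2R^2)$ and define the affine functions
$$A_\omega(\nu)=w+\sum_{e=1}^{3t}q_{a_e}(z_{u_e}(\nu)),\qquad B_{\omega,\mathbf q}(\nu)=2\sum_{e=1}^{3t}q^e(z_{u_e}(\nu)),$$
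where $\mathbf q=(q^1,\dots,q^{3t})\in\mathcal Q^{3t}$. We regard these functions as losses and form two lists:

- the *outcome list* contains all $A_\omega$;
- the *benchmark list* contains all $B_{\omega,\mathbf q}$ and $H$ copies of the constant $2w$.

At a vertex of $S$, admissibility ensures that at most three of the $3t$ vectors $z_{u_e}$ are nonzero. By (4.3), every listed loss has absolute value at most $18Z+6t\le20Z$ there. Consequently, for each listed loss $E$ there is a vector in $[0,1]^m$ whose scalar product with every $\nu\in S$ is
$$\frac12-\frac{E(\nu)}{40Z}.$$

Both lists have at most $N_0:=TR^{9t}+H$ entries. Since $T\le9H2^tR^{3t}$ and $t\ge48$,
$$N_0\le\tfrac12HR^{13t}\le n_*R^{14t}\le N .$$
Replace each loss by $\lfloor N/N_0\rfloor$ copies of its vector, and fill both lists up to length $N$ with the vector $\mathbf 1$. The resulting lists are the scenarios of $g$ and $y$. Any $H$ entries of an original list have total probability
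$$\alpha:=\frac HN\Big\lfloor\frac N{N_0}\Big\rfloor\ge R^{-13t}.$$
All data are rational, and the construction takes time polynomial in $mN$.

*Step 4: proof of (i).* Fix $\nu$ as in (i), and let $V_\omega$ count the tests of $\omega$ that disagree with $\mathbf a(\nu)$. Put
$$\Pi_\omega=\sum_eQ(z_{u_e}(\nu))\ge0,\qquad\text{so that}\qquad\max_{\mathbf q}B_{\omega,\mathbf q}(\nu)=2\Pi_\omega .$$
Lemma 4.2(ii) gives
$$A_\omega(\nu)\le\Pi_\omega+w-V_\omega/(2R^2).$$
If $V_\omega>\beta t$, then $A_\omega(\nu)\le2\Pi_\omega$. By (a), at most $H$ sequences remain, and these satisfy $A_\omega(\nu)\le\max\{2\Pi_\omega,2w\}$.

We can therefore match each outcome loss with a distinct benchmark loss that is at least as large at $\nu$. We use either some $B_{\omega,\mathbf q}$ with the same $\omega$, or one of the $H$ constants. The matching extends to the copies. The other scenarios of $g$ equal $\mathbf 1$ and can be matched arbitrarily. This proves (i).

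*Step 5: proof of (ii).* Let $a_u^*$ be the labels of the satisfying assignment in (b). By (4.6), there is $\nu^*\in S$ with $z_u(\nu^*)=\pi(a_u^*)$ for all $u$. By (b) and Lemma 4.2(i), at least $4H$ outcome losses equal $w$ at $\nu^*$, while all $B_{\omega,\mathbf q}(\nu^*)$ are nonpositive. Put
$$d=\frac w{40Z}=\frac{\delta^2}{40960\,K_0R^5\lceil\sqrt b\rceil}.$$
The weight $\nu^*$ and the threshold $\tau=1/2$ give
$$\theta(g+2x\mathbf 1,y)\ge4\alpha(d-2x)-2\alpha d=8\alpha(d/4-x).$$
The left side equals $3\theta(G(x),Y)$. Hence
$$x+\rho\,\theta(G(x),Y)\ge x+\rho\alpha(d/4-x)_+\ge\min\{1,\rho\alpha\}\,d/4$$
for all $x\in[0,1]$. This is (4.5) for a suitable $C_2$. ∎

### 4.2 Main results

For a constant $C$, consider the range
$$m\ge C,\qquad\epsilon\le1/C,\qquad2\le\rho\le\infty,\qquad N\ge(\epsilon^{-1}\log m)^C.\tag{4.9}$$
Throughout this range, the construction can encode formulas with a number of variables proportional to $\Phi$.

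**Lemma 4.3** *There are $c_3,C_3>0$, depending only on $\delta$ and $\Delta$, such that the following holds whenever (4.9) is satisfied with $C\ge C_3$. There are integers $r,t,\ell,b$ meeting the hypotheses of Proposition 4.1 for which $n_*\ge c_3\Phi$ and the right side of (4.5) is at least $5\epsilon$. For rational parameters they can be computed in polynomial time.*

The proof is in the Appendix. Our first consequence is unconditional.

**Theorem 4.1** *There are absolute constants $c,C>0$ such that, in the range (4.9), every nonempty $W\subset S$ with $|W|\le|S_k|^c$ admits a shift instance with $v_\rho(W)=0$ and $v_\rho\ge5\epsilon$.*

By comparison, Theorem 3.1 gives $v_\rho\le v_\rho(S_k)+4\epsilon$ on every shift instance.

**Proof.** Take $\delta=1/4$, $\Delta=1$, $c=c_3/8$ and the integers of Lemma 4.3. By Hoeffding's inequality, a uniformly random assignment differs from a given one in fewer than $n_*/4$ places with probability at most $e^{-n_*/8}$. Since $|W|\le2^{n_*/8}$, some assignment differs from every $\mathbf a(\nu)$, $\nu\in W$, in at least $n_*/4$ places.

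Let $\varphi$ have one clause per variable, consisting of three copies of the literal that is true under this assignment. In Proposition 4.1, part (i) gives $v_\rho(W)=0$ and part (ii) gives $v_\rho\ge5\epsilon$. ∎

For arbitrary algorithms we use the hypothesis of Dinur [10] and of Manurangsi and Raghavendra [19]. The bounded occurrence form below follows from the form with linearly many clauses by the reduction in [21].

**Assumption 4.1** *(Randomized Gap-ETH) There are $\delta,\kappa>0$ and $\Delta$ such that no randomized algorithm with running time $O(2^{\kappa n})$ distinguishes, with probability at least $2/3$, satisfiable from $\delta$-unsatisfiable $\Delta$-formulas on $n$ variables.*

A *regime* is a sequence of rational parameters $(m,N,\rho,\epsilon)$, with $\rho=\infty$ allowed, indexed by $J=1,2,\dots$. We require it to be computable in time polynomial in $J$ and to satisfy $J\le\Phi\le2J$ for all large $J$. An algorithm *solves* the regime if, on every shift instance with these parameters, it returns $v_\rho$ within $\epsilon$ with probability at least $2/3$.

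**Theorem 4.2** *(i) Under Assumption 4.1 there are $c,C>0$ with the following property. If a regime satisfies (4.9) and $\Phi\ge C\log(mN)$ for all large $J$, then no algorithm solves it in time $O(2^{c\Phi})=O(|S_k|^c)$.*

*(ii) Assume only the randomized ETH, namely that 3-SAT on $n$ variables needs randomized time $2^{\Omega(n)}$. Then there is $C$ with the following property. If a regime satisfies (4.9) and $\Phi/\log^C\Phi\ge\log(mN)$ for all large $J$, then no algorithm solves it in time $O(2^{\Phi/\log^C\Phi})$.*

**Proof.** Part (i). By decreasing $\delta$, we may take it rational and at most $1/4$. Let $\varphi$ be a $\Delta$-formula on $n$ variables, with $n$ large. Use the parameters with index $J=\lceil n/c_3\rceil$ and the integers of Lemma 4.3. Then $n\le n_*$ and $\Phi\le4n/c_3$.

Replace $\varphi$ by $\lfloor n_*/n\rfloor$ disjoint copies. This preserves satisfiability and $\delta$-unsatisfiability, and gives at least $n_*/2$ variables. Draw the vectors of Lemma 4.1 and apply Proposition 4.1.

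With probability at least $0.98$, the resulting instance has $v_\rho=0$ if $\varphi$ is $\delta$-unsatisfiable, and $v_\rho\ge5\epsilon$ if $\varphi$ is satisfiable. A constant number of runs of the supposed algorithm distinguishes these cases. The total time is
$$n^{O(1)}+(mN)^{C_4}+O(2^{c\Phi}),$$
where $C_4$ does not depend on $C$. Choose $c$ and $C\ge C_3$ so that $\max\{c,C_4/C\}\le\kappa c_3/4$. The time is then $O(2^{\kappa n})$, contrary to Assumption 4.1.

Part (ii). By the sparsification lemma [14], it suffices to consider 3-SAT formulas with $n$ variables and $O(n)$ clauses. The quasi-linear PCP theorem [9], followed by [21], maps such a formula in polynomial time to a $\Delta$-formula on $O(n\log^{C_5}n)$ variables. The new formula is satisfiable if the original is, and $\delta$-unsatisfiable otherwise. Here $\delta,\Delta,C_5$ are absolute constants.

Apply the reduction of part (i) with $C>C_5$. Then $\Phi=O(n\log^{C_5}n)$, and the total time is $n^{O(1)}+2^{O(\Phi/\log^C\Phi)}=2^{o(n)}$. ∎

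**Remark 4.1**

(i) The proof uses only the distinction between $v_\rho\ge5\epsilon$ and first order dominance for every weight. So testing that dominance, which is part of the hypothesis of [20, Theorem 2.1(iii)], obeys the same lower bound.

(ii) Some lower bound on $N$ is necessary. The subset representation [20, (2.11)] evaluates $\theta$ by $N2^N$ linear programs, however small $\epsilon$ is.

(iii) We do not determine the constant in the exponent. The bounds are worst-case statements for large $m$, and do not cover the values $m=3$ and $m=5$ tested in [20].

### 4.3 Examples

In these examples Assumption 4.1 is in force, and $C$ is the constant of Theorem 4.2(i), taken to be an integer. Upper bounds for the optimization problem refer to linear instances with margin $1/3$.

Each example has a parameter $j\to\infty$, and the ratio of consecutive values of $\Phi$ tends to one. Choosing the first $j$ with $\Phi\ge J$ therefore gives a regime.

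**Example 4.1** *(The cost of the penalty parameter)* Fix rational $\epsilon\le1/C$ and $\rho\ge2$, and let $N=m=2^j$. Then $\Phi=(1+o(1))k\log m$ with $k\ge3C^2$, so Theorems 3.1 and 4.2 both apply. The optimal running time is
$$m^{\Theta(\epsilon^{-2}\log\rho)},$$
with constants independent of $\epsilon$ and $\rho$.

**Example 4.2** *(The constrained problem)* Take $\rho=N$ or $\rho=\infty$ in the preceding example. Now $L=\log m$, and the optimal time is
$$m^{\Theta(\epsilon^{-2}\log m)}.$$
Thus the constrained problem has a quasi-polynomial approximation scheme but no polynomial one. By Theorem 4.2(ii), the latter conclusion needs only the randomized ETH.

**Example 4.3** *(The DC subproblem)* Let $\rho=2$, so that $k=\lceil3/\epsilon^2\rceil$. Lemma 3.1 gives
$$\theta_{S_k}(g,y)\le\theta(g,y)\le\theta(g+\epsilon\mathbf 1,y)+\epsilon\le\theta_{S_k}(g,y)+3\epsilon/2 .$$
Taking $x=0$ in (4.1) gives $\theta(g,y)\ge3v_2/2$. In the reduction, $\theta(g,y)$ is therefore either zero or larger than $7\epsilon$. Hence, for $N=m$ and fixed small $\epsilon$, a single evaluation of the penalty within $\epsilon$ takes time $m^{\Theta(\epsilon^{-2})}$.

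For high accuracy, fix $m\ge C^2+2$ and let $\epsilon=2^{-j}$ and $N=\epsilon^{-2C}$. Then $\Phi=(2+o(1))(m-1)j$, and the optimal time is $\epsilon^{-\Theta(m)}=N^{\Theta(m)}$. So the exponent of the exact enumeration based on [13] has the right order, even if an inverse polynomial error is accepted.

## 5 Conclusion

We have bounded the cost of the penalized problem of [20] from both sides. For normalized data with a fixed Slater margin, a grid of weights with denominator of order $\epsilon^{-2}\min\{m,\log N,\log\rho\}$ is sufficient. In the range of Theorem 4.2 and under Gap-ETH, no method improves on this grid by more than a constant factor in the exponent. The obstruction already appears with one decision variable, so reducing the number of level function or cutting plane iterations cannot remove it.

Two questions remain open: the best constant in the exponent, and the complexity when $N$ is below a fixed power of $\epsilon^{-1}\log m$.

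## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *Proc. CCC*, 2014.

[2] B. Armbruster and J. Luedtke. Models and formulations for multivariate dominance-constrained stochastic programs. *IIE Transactions*, 47:1–14, 2015.

[3] S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SIAM Journal on Computing*, 47:960–981, 2018.

[4] M. Braverman, Y. K. Ko and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. *Proc. SODA*, 2015.

[5] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han and S.-H. Teng. Mixture selection, mechanism design, and signaling. *Proc. FOCS*, 2015.

[6] D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14:548–566, 2003.

[7] D. Dentcheva and A. Ruszczyński. Optimization with multivariate stochastic dominance constraints. *Mathematical Programming*, 117:111–127, 2009.

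[8] D. Dentcheva and E. Wolfhagen. Optimization with multivariate stochastic dominance constraints. *SIAM Journal on Optimization*, 25:564–588, 2015.

[9] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[10] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[11] V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv preprint, 2025.

[12] S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *Proc. ITCS*, 2021.

[13] T. Homem-de-Mello and S. Mehrotra. A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. *SIAM Journal on Optimization*, 20:1250–1273, 2009.

[14] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

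[15] C. Knauer, S. König and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 53:276–295, 2015.

[16] S. Küçükyavuz and N. Noyan. Cut generation for optimization problems with multivariate risk constraints. *Mathematical Programming*, 159:165–199, 2016.

[17] R. J. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *Proc. ACM EC*, 2003.

[18] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195:491–523, 2005.

[19] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. ICALP*, 2017.

[20] R. Meskarian, J. Fliege and H. Xu. Stochastic programming with multivariate second order stochastic dominance constraints with applications in portfolio optimization. Version of January 6, 2014.

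[21] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[22] H. Sun, H. Xu, R. Meskarian and Y. Wang. Exact penalization, level function method, and modified cutting-plane method for stochastic programs with second order stochastic dominance constraints. *SIAM Journal on Optimization*, 23:602–631, 2013.

[23] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

## 6 Appendix

**Proof of Lemma 4.3.** Put
$$c_2=\min\Big\{\frac1{56},\frac1{8C_1}\Big\},\qquad D=2(C_2+13t_0+3),\qquad\mu=\min\{m,4^{-D}k\},$$
and choose
$$\ell=1+\Big\lfloor\log_4\frac m\mu\Big\rfloor,\qquad r=\Big\lfloor\frac1D\log\frac k\mu\Big\rfloor,\qquad t=t_0+\Big\lfloor\frac{c_2L}r\Big\rfloor,\qquad b=\Big\lfloor\frac{2c_2\mu}t\Big\rfloor .$$
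These integers are computable in polynomial time, and $\ell\ge1$, $r\ge2$ and $t\ge t_0$. We shall use
$$L\le2\log N,\qquad L\le2\log\rho,\qquad3L/\epsilon^2\le k\le4L/\epsilon^2 .$$
For large $C_3$, condition (4.9) gives $\epsilon\le2^{-D}$ and $\mu\ge\max\{L,t_0/c_2\}$. Hence $t\le2c_2\mu$, so $b\ge1$ and
$$c_2\mu\le tb\le2c_2\mu.\tag{6.1}$$

*Number of criteria.* Since $4^\ell\le4m/\mu$, (6.1) gives $C_1tb4^\ell\le8C_1c_2m\le m$.

*Number of scenarios.* Since $L\le m$,
$$r\le2^{Dr}\le k/\mu=\max\{k/m,4^D\}\le4\epsilon^{-2}.$$
Using $D\ge14t_0$, we obtain
$$2^{14rt}\le2^{14t_0r}\,2^{14c_2L}\le4\epsilon^{-2}\sqrt N .$$
Moreover, $tb\le k\le8\epsilon^{-2}\log N$ and $\ell\le\log m$. Therefore
$$n_*2^{14rt}\le128K_0\,\epsilon^{-6}(\log m)(\log N)\sqrt N .$$
By (4.9), this is at most $N$ when $C_3$ is large. Thus (4.4) holds.

*Size of the gap.* Since $13c_2L\le\log\rho$, we have $\min\{1,\rho2^{-13rt}\}\ge2^{-13t_0r}$. Since $t\ge c_2L/r$ and $8r\le4^r$,
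$$b\le\frac{2\mu r}L\le\frac{8r\mu}{k\epsilon^2}\le2^{(2-D)r}\epsilon^{-2}.$$
The right side of (4.5) is therefore at least
$$2^{(D/2-1-13t_0-C_2)r}\epsilon=4^r\epsilon\ge5\epsilon .$$

*Number of variables.* Let $\mu_0=\min\{m,k\}$, so that $\mu\le\mu_0\le4^D\mu$. Then
$$\Phi\le\log\binom{m+k}{\mu_0}\le\mu_0\log\frac{6\max\{m,k\}}{\mu_0}\le4^D\mu\,(3+2\ell+2Dr)\le4^{D+1}D\,\mu\ell r .$$
By (6.1), $n_*\ge c_2\mu\ell r$. Hence $n_*\ge c_3\Phi$ with $c_3=c_2/(4^{D+1}D)$. ∎
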